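# Quantum matrix approximation beyond the worst case, with near-optimal sparsification of unweighted graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a quantum algorithm that computes an ε-spectral approximation of any $n\times d$ matrix with $\tilde O(\sqrt n\,(1+\|\tau\|_2/\varepsilon^2))$ row queries, where $\tau$ is the vector of leverage scores. The algorithm is not told $\tau$, and it never exceeds the known bound $\tilde O(\sqrt{nd}/\varepsilon)$. For constant ε and every multiset of scores, the bound is optimal up to logarithms in the worst case over matrices with those scores.

In the second part, we consider graphs with $N$ vertices and $m$ edges, without parallel edges, given by adjacency lists in the QRAM model. An unweighted graph can be sparsified in time $\tilde O(N/\varepsilon^2)$. If it is connected, its Laplacian systems can be solved to relative error ε in the energy norm in time $\tilde O(N/\varepsilon)$. Both problems previously cost $\tilde O(\sqrt{mN}/\varepsilon)$. The new bounds are optimal up to logarithms for small $\varepsilon\ge N^{-1/2}$ and small $\varepsilon\ge1/N$, respectively. They extend to polynomially bounded weights when each list is sorted by weight.

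## 1 Introduction

A matrix $B$ is an *ε-spectral approximation* of $A\in\mathbb R^{n\times d}$, where $n\ge d$ and $0<\varepsilon<1$, if
$$(1-\varepsilon)A^TA\preceq B^TB\preceq(1+\varepsilon)A^TA .$$
Thomas [Tho22], and then Apers and Gribling [AG23], compute one with $\tilde O(\sqrt{nd}/\varepsilon)$ row queries. They combine Grover search with the uniform sampling scheme of Cohen et al. [Coh+14]. This extends the $\tilde O(\sqrt{mN}/\varepsilon)$ graph sparsification algorithm of Apers and de Wolf [AdW20], who also prove a matching lower bound for weighted graphs.

The $d$ in this bound is the sum of the leverage scores. We show that, at constant accuracy, the cost is governed by the sum of their *squares*, which can be as small as $d^2/n$. We then show that every unweighted graph has a matrix representation with $\tilde O(N^2)$ rows in which this sum is $O(\log N)$.

The results are listed below, without logarithmic factors. The middle column gives the best earlier bounds that we know of.

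| Problem | Earlier | This work |
|---|---|---|
| Matrix approximation (row queries) | $\sqrt{nd}/\varepsilon$ | $\sqrt n\,(1+\lVert\min\{1,\tau/\varepsilon^2\}\rVert_2)$ |
| Sparsifier, unweighted or sorted lists (time) | $\sqrt{mN}/\varepsilon$ | $N/\varepsilon^2$ |
| Laplacian system, unweighted or sorted lists (time) | $\sqrt{mN}/\varepsilon$ | $N/\varepsilon$ |
| Laplacian system, weighted lists in any order (time) | $\sqrt{mN}/\varepsilon$ | $\sqrt{mN/\varepsilon}$ |

The graph bounds assume no parallel edges and polynomially bounded weights. For Laplacian systems we take the graph to be connected.

On dense unweighted graphs at constant accuracy, the time drops from $N^{3/2}$ to $N$, the size of the output. This is a full quadratic speedup. Classically, $\Omega(N^2)$ queries are needed just to distinguish two disjoint cliques from the same graph with one edge of each clique rewired across.

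**Related work.** We take the recursion and its leave-one-out analysis from [Coh+14], and the simulation of random strings from [AdW20]. The use of a sparsified Hessian with an estimated gradient follows [Tho22, AG23]. Hamoudi [Ham22] draws $k$ samples from a weight vector with $O(\sqrt{nk})$ queries, which is optimal in the worst case. The absence of parallel edges was exploited in the $O(N)$-query connectivity algorithm of Dürr et al. [DHHM06], and in the contraction theorem of Kawarabayashi and Thorup [KT15]. Lemma 6.1 is a spectral statement in the same spirit.

**Model.** As in these quantum algorithms, time counts gates, arithmetic operations and accesses to a classical memory that can be read in superposition (QRAM). Rows have at most $S$ nonzero entries. The notation $\tilde O$ hides polylogarithmic factors. "With high probability" means with failure probability below any fixed inverse polynomial in the input size.

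Appendix A states the known results that we use. All proofs are in Appendix B.

## 2 Leverage scores

**Definition 2.1.** Let $a_i^T$ be the $i$-th row of $A$. Its *generalized leverage score* with respect to $B$ is
$$\tau_i^B(A)=\sup_x\frac{(a_i^Tx)^2}{\|Bx\|^2}\in[0,\infty],$$
with $0/0=0$. Its *leverage score* is $\tau_i(A)=\tau_i^A(A)$, or simply $\tau_i$.

The leverage scores form the diagonal of the orthogonal projector onto the range of $A$. They lie in $[0,1]$ and sum to the rank. Both of our second-moment bounds come from the following observation.

**Lemma 2.2.** *Let $\mathcal V\subseteq\mathbb R^d$ have codimension at most $c$, and let $I$ be a set of rows. Suppose $(a_i^Tx)^2\le\alpha_i\|Ax\|^2$ for all $x\in\mathcal V$ and $i\in I$, where $\alpha_i\ge0$. Then*
$$\sum_{i\in I}\tau_i^2\le c+\sum_{i\in I}\alpha_i\tau_i .$$

See the proof in B.1.

## 3 Sampling procedure

We want to keep each row $i$ independently with probability $p_i$. A search through all rows costs about $\sqrt{n\|p\|_1}$. However, rows with $p_i\approx2^{-j}$ only need to be sought in a uniform sample of about $2^{-j}n$ rows.

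By padding, assume $n=2^J$ with $J\ge1$. Index $i$ has *level* $j<J$ if $2^{-j-1}<p_i\le2^{-j}$. It has level $J$ if $p_i\le2^{-J}$.

**Algorithm 1** Sample($p$)

1. Estimate the size of each level by quantum counting.
2. Find all indices of level 0. Keep each such $i$ with probability $p_i$.
3. For $j=1,\dots,J$:
   - Draw $n_j$ from the Poisson distribution of mean $2^{1-j}n$. Let $h_j:[n_j]\to[n]$ be an implicitly stored random function.
   - Find by Grover search all $\ell$ such that $i=h_j(\ell)$ has level $j$.
   - For each such $\ell$, keep $i$ with probability $2^{j-1}\ln\frac1{1-p_i}$.
4. Return the set of kept indices.

**Proposition 3.1.** *Up to error δ in total variation,* Sample *keeps each $i$ independently with probability $p_i$. Except with probability δ, its time and its number of evaluations of $p$ are at most*
$$\sqrt n\,(1+\|p\|_2)\cdot\operatorname{polylog}(n/\delta).$$

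See the proof in B.2.

## 4 Uniform sampling

The scores are learned through a chain of uniformly sampled submatrices. Put $A_0=A$. To obtain $A_{k+1}$, group the rows of $A_k$ into consecutive pairs and keep one row of each pair, chosen by a fair coin. Then $A_k$ has $n/2^k$ rows, and any one of them can be located by reading $k$ coins. Let
$$u^{(k)}_i=\min\{1,\tau_i^{A_{k+1}}(A_k)\}\ \ge\ \tau_i(A_k).$$

The analysis of [Coh+14] controls the sum of these overestimates. We also need their second moment. This is not immediate, since discarding an important row can raise the scores of many others.

**Theorem 4.1** (Second moment under uniform sampling). *For all $A$ and $k$,*
$$\mathbb E\|\tau(A_k)\|_2^2\le12\cdot2^k\|\tau(A)\|_2^2 .$$
*Moreover, for $k<J$,*
$$\mathbb E\|u^{(k)}\|_1\le3d,\qquad \frac n{2^k}\,\mathbb E\|u^{(k)}\|_2^2\le120\,n\|\tau(A)\|_2^2 .$$

See the proof in B.3. Up to logarithms, no stage of the recursion costs more than the last one.

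**Algorithm 2** Refine($A',B,\varepsilon$)

1. Prepare estimates $\tilde u_i$ lying between $\min\{1,\tau_i^B(A')\}$ and twice that value (Fact A.3).
2. Define $p_i=\min\{1,\,2c_0\varepsilon^{-2}\tilde u_i\log n\}$, with $c_0$ from Fact A.2.
3. Return the rows of $A'$ chosen by Sample($p$), with row $i$ rescaled by $p_i^{-1/2}$.

**Algorithm 3** Approximate($A,\varepsilon$)

1. Set $B\leftarrow A_J$, a single row.
2. For $k=J-1,\dots,0$, set $B\leftarrow$ Refine($A_k,B,1/2$).
3. Return Refine($A,B,\varepsilon$).

## 5 Complexity analysis

### 5.1 Queries and time

Define
$$T_\varepsilon(A)=\sqrt n\,\Big(1+\Big(\sum_i\min\{1,\tau_i/\varepsilon^2\}^2\Big)^{1/2}\Big).$$
This quantity is not known in advance, so we run Algorithm 3 with doubling query budgets.

**Theorem 5.1.** *There is a quantum algorithm that, on every $A$ and with high probability, returns an ε-spectral approximation made of $O(d\log n/\varepsilon^2)$ rescaled rows. It does so within $\tilde O(T_\varepsilon(A))$ row queries and time $\tilde O(S\,T_\varepsilon(A)+d^\omega)$.*

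See the proof in B.4. Since $\min\{1,t\}^2\le t$, we always have $T_\varepsilon(A)\le2\sqrt{nd}/\varepsilon$. If all scores are $O(d/n)$, then $T_\varepsilon(A)=O(\sqrt n+d/\varepsilon^2)$. The algorithm needs no promise of this kind to benefit from it.

### 5.2 Lower bound

**Theorem 5.2.** *Let $\sigma\in[0,1]^n$ have integer sum $d\ge1$, and let $\varepsilon<1$. Consider a quantum algorithm that outputs an ε-spectral approximation of every $n\times d$ matrix with probability at least 2/3. Suppose that, whenever the leverage scores are a permutation of σ, it does so within $T$ row queries with probability at least 2/3. Then*
$$T=\Omega\Big(\sqrt n\,\big(1+\|\sigma\|_2/\sqrt{\log n}\big)\Big).$$

See the proof in B.5. The output need not consist of rows of $A$. The theorem shows that, for constant ε, no bound in terms of the multiset of scores improves on Theorem 5.1 by more than logarithms. It does not assert optimality on each individual matrix, or for vanishing ε.

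## 6 Application

Let $G$ be an undirected graph with $N$ vertices and $m$ edges, without loops or parallel edges. Its weights $w_e$ are positive, and their ratios are at most $\operatorname{poly}(N)$. A query returns the degree of a vertex, or its $j$-th neighbour together with the weight of that edge. The lists are *sorted* if weights are non-increasing along each list. The lists of an unweighted graph are always sorted.

Let $L$ be the Laplacian, and put $\|x\|_L^2=x^TLx$. Edge $e=uv$ gives the row $a_e=\sqrt{w_e}(\mathbf e_u-\mathbf e_v)$. Its leverage score $\tau_e$ is $w_e$ times its effective resistance, and $\sum_e\tau_e\le N$.

### 6.1 Second moment of effective resistances

Fix an integer $\Delta\ge1$. Let $\theta_u$ be the Δ-th largest weight at $u$, or 0 if $\deg u<\Delta$. Let $D$ be the diagonal matrix of *capped degrees*
$$D_u=\sum_{e\ni u}\min\{w_e,\theta_u\}\ \ge\ \Delta\theta_u .$$

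**Lemma 6.1.** *There is a subspace of codimension at most $2N/\Delta$ on which $x^TDx\le4\,x^TLx$.*

See the proof in B.6. Outside $2N/\Delta$ directions, the graph therefore behaves like an expander on its vertices of degree at least Δ.

For a parameter $W\ge1$, let $r_u(e)$ be the number of edges at $u$ of weight at least $w_e/W$. The *rank* of $e=uv$ is $r(e)=\min\{r_u(e),r_v(e)\}$. Its *owner* is the endpoint attaining the minimum, with ties broken by vertex name. We take $W=1$ unless stated otherwise. In an unweighted graph, $r(e)$ is the smaller of the two degrees.

**Theorem 6.2.** *For every integer $\Delta\ge1$,*
$$\sum_{e:\ r(e)\ge\Delta}\tau_e^2\le\frac{10\,WN}\Delta .$$
*Consequently $\sum_er(e)\,\tau_e^2\le10\,WN(1+\ln N)$.*

See the proof in B.7.

### 6.2 Approximate Hessian

We split the $j$-th entry of each list into about $N/j$ equal rows. Theorem 6.2 then makes $\|\tau\|_2^2$ logarithmic, and we apply Theorem 5.1.

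**Theorem 6.3.** *If the lists are sorted, a reweighted subgraph with $\tilde O(N/\varepsilon^2)$ edges and Laplacian $\tilde L$ satisfying*
$$(1-\varepsilon)L\preceq\tilde L\preceq(1+\varepsilon)L$$
*can be found with high probability in quantum time $\tilde O(N/\varepsilon^2)$. If the lists are in arbitrary order and the weights lie in $[1,W]$, the time is $\tilde O(N\sqrt W/\varepsilon^2)$.*

See the proof in B.8.

The first bound is below $\sqrt{mN}/\varepsilon$ whenever $N/\varepsilon^2<m$, that is, whenever sparsifying can remove edges. It is optimal up to logarithms for $\varepsilon\ge N^{-1/2}$, because describing all cuts of an unweighted graph to this accuracy can take $\Omega(N/\varepsilon^2)$ bits [ACK+16].

As in [AdW20], one can now run near-linear-time classical algorithms on the sparsifier. For sorted lists and constant ε, this gives $(1+\varepsilon)$-approximate minimum cuts, minimum $s$–$t$ cuts and effective resistance oracles in time $\tilde O(N)$.

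### 6.3 Gradient approximation

A Laplacian system can be solved with a constant-accuracy Hessian, provided that the gradient is estimated accurately. We use two estimators. Edge sampling handles the exceptional directions of Lemma 6.1. Quantum mean estimation, applied at each vertex separately, handles the others.

**Proposition 6.4.** *Let $G$ be connected and $1/N\le\varepsilon,\delta<1$. Let $f$ be a vector on the edges whose entries can be evaluated in time $\tilde O(1)$. With probability at least $1-\delta$, one can compute $g\perp\mathbf1$ such that*
$$\Big\|g-\sum_ef_ea_e\Big\|_{L^+}\le\varepsilon\|f\|_2 .$$
*The quantum time is $\tilde O(\delta^{-1/2}N/\varepsilon)$ for sorted lists, and $\tilde O(\delta^{-1/2}\sqrt{mN/\varepsilon})$ in general.*

See the proof in B.9.

### 6.4 Convergence of Newton's method

We minimize $\frac12x^TLx-b^Tx$ by approximate Newton steps, as in [Tho22, Section 7].

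**Theorem 6.5.** *Let $G$ be connected, $b\perp\mathbf1$ and $x^*=L^+b$. With probability at least 2/3, one can output an explicit vector $\tilde x$ with*
$$\|\tilde x-x^*\|_L\le\varepsilon\|x^*\|_L .$$
*The quantum time is $\tilde O(N/\varepsilon)$ for sorted lists, and $\tilde O(\sqrt{mN/\varepsilon})$ in general.*

**Proposition 6.6.** *For $1/N\le\varepsilon\le1/400$, this task requires $\Omega(N/\varepsilon)$ quantum queries on unweighted graphs with at most $N$ vertices.*

See the proofs in B.10 and B.11.

# Appendices

## A Known results

The algorithms in Facts A.1–A.6 succeed with high probability.

**Fact A.1** [BHMT02, DHHM06]. Suppose $t$ of $n$ items are marked. One can find $\tilde t\in[t,2t+1]$ with $\tilde O(\sqrt n)$ queries. Given $k\ge\max\{t,1\}$, one can find all marked items with $\tilde O(\sqrt{nk})$ queries. The $k$ largest of $n$ numbers can be found at the same cost. The running times obey the same bounds.

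**Fact A.2** [SS11, Coh+14]. There is a constant $c_0$ with the following property. Keep each row independently with probability $p_i\ge\min\{1,c_0\varepsilon^{-2}\tau_i\log n\}$ and rescale it by $p_i^{-1/2}$. The result is an ε-spectral approximation.

**Fact A.3** [SS11, Coh+14, AG23]. Let $B$ have $\tilde O(d)$ rows. After preprocessing in time $\tilde O(d^\omega)$, each $\tau_i^B(A)$, including infinite values, can be approximated within any fixed factor using one row query and time $\tilde O(S)$. If the rows are edges of an $N$-vertex multigraph with polynomially bounded weights, preprocessing takes time $\tilde O(N)$.

**Fact A.4** [Zha15, CPT15, AdW20]. A quantum algorithm making at most $q$ queries to a uniformly random function, with polynomial-size domain and range, can be simulated with additional time $\tilde O(q)$.

**Fact A.5** [Ham21, KO23]. Given a circuit that samples a real random variable $Y$, and $t\ge1$, one can estimate $\mathbb EY$ within $\sqrt{\mathbb EY^2}/t$. This takes $\tilde O(t)$ uses of the circuit and its inverse, and $\tilde O(t)$ further time. No prior bound on $\mathbb EY^2$ is needed.

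**Fact A.6** [ST14]. A symmetric diagonally dominant system with $s$ nonzero entries can be solved to relative error η in the energy norm in time $\tilde O(s\log(1/\eta))$.

**Fact A.7** [Hor54]. If λ majorizes σ, there is a real symmetric matrix with spectrum λ and diagonal σ.

**Fact A.8** [Amb02]. Consider a relation between a set of 0-inputs and a set of 1-inputs in which each input has at least $R$ neighbours. Let $\ell_{x,i}$ count the neighbours of $x$ that differ from it at position $i$. Suppose $\ell_{x,i}\ell_{y,i}\le\ell$ whenever related inputs $x,y$ differ at $i$. Then bounded-error computation needs $\Omega(R/\sqrt\ell)$ quantum queries. In particular, search among $n$ items needs $\Omega(\sqrt n)$ queries. Deciding whether $k$ signs sum to $1$ or $-1$ needs $\Omega(k)$ queries.

**Fact A.9** [LR13]. If a possibly partial function has quantum query complexity $Q$, then computing $M$ instances with success probability at least $0.9^M$ needs $\Omega(MQ)$ queries.

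## B Proofs

### B.1 Proof of Lemma 2.2

Write the projector onto the range of $A$ as $P_1+P_2$, where $P_1$ projects onto $A\mathcal V$. Then $P_2$ is a projector of rank at most $c$. For $i\in I$,
$$(P_1)_{ii}=\sup_{x\in\mathcal V}\frac{(a_i^Tx)^2}{\|Ax\|^2}\le\alpha_i .$$
Since $\tau_i\le1$, we get $\tau_i^2\le\alpha_i\tau_i+(P_2)_{ii}$. Sum over $I$ and use $\operatorname{tr}P_2\le c$. □

### B.2 Proof of Proposition 3.1

Level 0 is sampled correctly by construction. Let $i$ have level $j\ge1$. Since $p_i\le1/2$, we have $\ln\frac1{1-p_i}\le2p_i\le2^{1-j}$, so the acceptance probability is at most 1.

The numbers $|h_j^{-1}(i)|$ are independent Poisson variables of mean $2^{1-j}$. After thinning, the number of accepted occurrences of $i$ is Poisson of mean $\ln\frac1{1-p_i}$. It is nonzero with probability exactly $p_i$, independently over $i$.

Let $t_j$ be the size of level $j$, and put $\lambda=\log(n/\delta)$. Except with probability $\delta/2$, all estimates in step 1 are correct and the following holds at every level. The search runs over $O(2^{-j}n+\lambda)$ positions, of which $O(2^{-j}t_j+\lambda)$ are marked.

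Step 1 thus supplies the bound needed for Fact A.1. It also fixes the number of queries to $h_j$ in advance, so Fact A.4 applies. Up to logarithms, level $j$ costs
$$\sqrt{(2^{-j}n+1)(2^{-j}t_j+1)}=O\big(\sqrt n\,(1+2^{-j}\sqrt{t_j})\big).$$
For $j<J$ we have $2^{-j}\sqrt{t_j}\le2\|p\|_2$, and $2^{-J}\sqrt{t_J}\le1$. Sum over the levels, running the searches with total failure probability $\delta/2$. □

### B.3 Proof of Theorem 4.1

Scores are unchanged by restricting to the row space and changing basis. We may therefore assume $A^TA=I$, so that $\tau_i=\|a_i\|^2$.

Put $b=2^k$. The matrix $A_k$ contains one uniform row from each block of $b$ consecutive rows, independently over blocks. Hence $X=bA_k^TA_k$ has mean $I$. Adding the variances of the blocks gives
$$\mathbb E\|X-I\|_F^2\le\sum_i\frac1b\,b^2\|a_i\|^4=b\|\tau\|_2^2 .$$

Let $\mathcal V$ be spanned by the eigenvectors of $X$ with eigenvalue at least $1/2$. Its codimension $c$ is at most $4\|X-I\|_F^2$. For $x\in\mathcal V$ and any row $a$,
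$$(a^Tx)^2\le\|a\|^2\|x\|^2\le2b\|a\|^2\|A_kx\|^2 .$$
Apply Lemma 2.2 to $A_k$, and then the inequality $2st\le2s^2+t^2/2$:
$$\|\tau(A_k)\|_2^2\le c+2b^2\sum_{a\in A_k}\|a\|^4+\tfrac12\|\tau(A_k)\|_2^2 .$$
The sum has expectation $\|\tau\|_2^2/b$. Therefore $\mathbb E\|\tau(A_k)\|_2^2\le2(4b+2b)\|\tau\|_2^2$, which is the first claim.

Now consider the $\ell$-th pair of rows of $A_k$. For the retained row, $u^{(k)}$ equals $\tau_\ell(A_{k+1})$.

Let $a$ be the discarded row, and let $t\in[0,\infty]$ be its score with respect to $A_{k+1}$ with row $\ell$ deleted. Its entry of $u^{(k)}$ is at most $\min\{1,t\}$. Let $A'$ be obtained from $A_{k+1}$ by flipping the coin of this pair. Then
$$\tau_\ell(A')=\frac t{1+t}\ge\tfrac12\min\{1,t\},$$
and $A'$ has the same distribution as $A_{k+1}$. Summing over the pairs gives
$$\mathbb E\|u^{(k)}\|_1\le(1+2)d,\qquad\mathbb E\|u^{(k)}\|_2^2\le(1+4)\,\mathbb E\|\tau(A_{k+1})\|_2^2 .$$
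The first claim, applied to $k+1$, finishes the proof. □

### B.4 Proof of Theorem 5.1

*Correctness.* Fix any values of the coins. Suppose that $B$ is a $1/2$-approximation of $A_{k+1}$. The estimates in Refine then satisfy
$$\tfrac23u_i^{(k)}\le\tilde u_i\le4u_i^{(k)} .$$
In particular $2\tilde u_i\ge\tau_i(A_k)$. By Fact A.2 and Proposition 3.1, the next $B$ is a $1/2$-approximation of $A_k$ with high probability.

In the last call, we likewise have $\frac23\tau_i\le\tilde u_i\le4\tau_i$. Its output is therefore an ε-approximation of the stated size with high probability.

*Cost with independent coins.* By Theorem 4.1 and Markov's inequality, with probability at least $3/4$,
$$\sum_k\|u^{(k)}\|_1\le24Jd\qquad\text{and}\qquad\sum_k\frac n{2^k}\|u^{(k)}\|_2^2\le960\,Jn\|\tau\|_2^2 .$$
On this event, with high probability, each intermediate $B$ has at most $Cd\log^2n$ rows for a constant $C$. By Proposition 3.1, the loop makes $\tilde O(\sqrt n(1+\|\tau\|_2))\le\tilde O(T_\varepsilon(A))$ queries. The last call has $p_i=O(\log n)\min\{1,\tau_i/\varepsilon^2\}$, so it makes $\tilde O(T_\varepsilon(A))$ queries as well. Let $Q^*$ denote the resulting bound on the total.

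*Budgets.* An *attempt with budget $Q$* runs Algorithm 3 and aborts in two cases: its next subroutine would take it beyond $Q$ row queries, or an intermediate $B$ has more than $Cd\log^2n$ rows. An attempt reads the coins $O(JQ)$ times. By Facts A.3 and A.4, it can be implemented in time $\tilde O(SQ+d^\omega)$.

For $Q=1,2,4,\dots$, make $O(\log n)$ independent attempts, and return the first output obtained. Once $Q\ge Q^*$, each attempt finishes with probability at least $2/3$. So with high probability the algorithm stops at a budget below $2Q^*$. Up to that point it makes polylogarithmically many attempts, and each has inverse polynomial probability of returning a wrong output. A union bound concludes. □

### B.5 Proof of Theorem 5.2

Fact A.7 gives a rank-$d$ projector with diagonal σ, and hence a matrix with scores σ. Replace one of its rows by a sufficiently long vector. The new matrix has no ε-approximation in common with the old one. The algorithm, stopped after $T$ queries, therefore detects whether a row has been replaced. This is a search problem, so $T=\Omega(\sqrt n)$.

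Sort σ in non-increasing order, and choose $r$ to maximize $r\sigma_r^2$. Then
$$r\sigma_r^2\ge\|\sigma\|_2^2/(1+\ln n).$$
Put $b=\lceil1/\sigma_r\rceil\le2/\sigma_r$ and $k=\lfloor r/(2b)\rfloor$. If $k=0$, then $r\sigma_r^2<4$ and the first bound suffices. Otherwise put $M=2\lfloor n/(2kb)\rfloor\ge2$.

Choose disjoint *bundles* of $b$ rows, indexed by $(g,j)\in[k]\times[M]$, so that the bundles $(g,1)$ lie among the first $r$ rows.

*A base matrix.* Bundle $(g,1)$ contains a set $I_g$ whose scores have sum $s_g\in[1,2)$. Define $\sigma'$ by replacing the scores on $I_g$ with $(1,s_g-1,0,\dots,0)$, or with $(1)$ if $|I_g|=1$.

Let $P'$ be a rank-$d$ projector with diagonal $\sigma'$. In a projector, a diagonal entry equal to 0 or 1 forces the rest of its row to vanish. The principal block of $P'$ on $I_g$ is therefore diagonal.

This diagonal majorizes the restriction of σ to $I_g$. By Fact A.7, we can conjugate by an orthogonal matrix on each $I_g$ to obtain a projector $P$ with diagonal σ. The range of $P$ contains a unit vector supported on each $I_g$. Complete these $k$ vectors to an orthonormal basis of the range, and use the basis as the columns of a matrix $A^{\circ}$. Its scores are σ, and for $g\le k$ its $g$-th column is supported on bundle $(g,1)$.

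*Hiding the bundles.* Given permutations $\pi_1,\dots,\pi_k$ of $[M]$, put bundle $(g,\pi_g(j))$ in the place of bundle $(g,j)$. Multiply column $g$ by κ if $\pi_g^{-1}(1)$ is odd, where $\kappa^2>\frac{1+\varepsilon}{1-\varepsilon}$.

The scores of the resulting matrix $A$ are a permutation of σ. By the support property, a row in place $(g,j)$ is determined by $\pi_g(j)$ alone. The matrix $A^TA$ is diagonal with entries $1$ or $\kappa^2$. Any ε-approximation therefore reveals $\sum_g\pi_g^{-1}(1)\bmod2$.

Relate two inputs if they differ by one transposition that moves a value 1 to a place of the opposite parity. Each input has $kM/2$ neighbours. At a position where two related inputs differ, one holds the value 1 and the other does not. The two counts in Fact A.8 are thus $M/2$ and $1$, which gives $T=\Omega(k\sqrt M)$. Finally,
$$k^2M\ge\frac{kn}{2b}\ge\frac{rn}{8b^2}\ge\frac{n\,r\sigma_r^2}{32}.\qquad\square$$

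### B.6 Proof of Lemma 6.1

For each ordered pair $(u,v)$ of adjacent vertices, put $c_{uv}=\min\{w_{uv},\theta_u\}$. Define two linear maps by
$$(Fx)_{uv}=\sqrt{c_{uv}}\,x_u,\qquad(F'x)_{uv}=\sqrt{c_{uv}}\,x_v .$$
Then $\|Fx\|^2=x^TDx$ and $\|Fx-F'x\|^2\le2x^TLx$.

The nonzero columns of $F$ have disjoint supports, and so do those of $F'$. Normalize them to obtain orthonormal families $(\phi_u)$ and $(\phi'_v)$. Let $P$ and $P'$ be the projectors onto their spans.

There are no parallel edges, so $\phi_u$ and $\phi'_v$ share at most the single coordinate $(u,v)$. At that coordinate, $\phi_u(u,v)^2=c_{uv}/D_u\le1/\Delta$. Hence
$$\operatorname{tr}(PP'P)=\sum_{u,v}\langle\phi_u,\phi'_v\rangle^2\le\frac1\Delta\sum_v\|\phi'_v\|^2\le\frac N\Delta .$$

So $PP'P$ has at most $2N/\Delta$ eigenvalues above $1/2$. Let $\mathcal V$ consist of the $x$ for which $Fx$ is orthogonal to the corresponding eigenvectors. For such $x$ we have $\|P'Fx\|^2\le\frac12\|Fx\|^2$. Since $F'x$ lies in the range of $P'$,
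$$2x^TLx\ge\|Fx-F'x\|^2\ge\|(I-P')Fx\|^2\ge\tfrac12x^TDx .\qquad\square$$

### B.7 Proof of Theorem 6.2

If $e=uv$ has $r(e)\ge\Delta$, then $w_e\le W\min\{\theta_u,\theta_v\}$. On the subspace of Lemma 6.1,
$$w_e(x_u-x_v)^2\le2W(\theta_ux_u^2+\theta_vx_v^2)\le\frac{2W}\Delta x^TDx\le\frac{8W}\Delta x^TLx .$$
Lemma 2.2 and $\sum_e\tau_e\le N$ bound the sum in the theorem by $(2+8W)N/\Delta$. Summing over $\Delta=1,\dots,N$ gives the second claim. □

### B.8 Proof of Theorem 6.3

For sorted lists, take $W=1$ and compute $r_u(e)$ by binary search. For weights in $[1,W]$, we have $r_u(e)=\deg u$. In both cases, the owner of an edge can be found in time $\tilde O(1)$. Also, the position of $e$ in its owner's list is at most $r(e)$.

Build a matrix $A$ with $c_j=\lceil N/j\rceil$ rows for each pair $(u,j)\in[N]^2$. If $u$ has a $j$-th edge $e$ and owns it, these rows all equal $a_e/\sqrt{c_j}$. Otherwise they are zero.

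Then $A^TA=L$. The matrix has $n=O(N^2\log N)$ rows, and each can be computed in time $\tilde O(1)$. Each copy of $e$ has score $\tau_e/c_j$, where $c_j\ge N/r(e)$. By Theorem 6.2,
$$\|\tau(A)\|_2^2\le\frac1N\sum_er(e)\,\tau_e^2\le10\,W(1+\ln N).$$

It follows that $T_\varepsilon(A)=\tilde O(N\sqrt W/\varepsilon^2)$. Apply Theorem 5.1, using the graph case of Fact A.3 in place of the $d^\omega$ term. Finally, merge the sampled copies of each edge. □

### B.9 Proof of Proposition 6.4

First compute $\tilde L$ with $0.9L\preceq\tilde L\preceq1.1L$. This takes time $\tilde O(N)$ for sorted lists by Theorem 6.3, and $\tilde O(\sqrt{mN})$ in general by [AdW20].

Fix $\Delta\le N$ and a set $E'$ of edges of rank at least Δ. We explain how to estimate $h=\sum_{e\in E'}f_ea_e$. If $D=0$, then $E'$ is empty and there is nothing to do. Note that $h$ is supported on the vertices with $D_u>0$.

*A filter.* The matrix $H=D+5\tilde L$ is positive definite and diagonally dominant. Put
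$$q=\lceil\log_2N\rceil,\qquad\Phi=(DH^{-1})^q,\qquad\sigma_e=\|\Phi a_e\|_{\tilde L^+}^2 .$$
Choose an $H$-orthonormal basis $z_1,\dots,z_N$ with $Dz_k=\mu_kHz_k$ and $z_1\propto\mathbf1$. Then $\mu_1=1$, and $0\le\mu_k<1$ for $k\ge2$. We have
$$z_k^T\Phi=\mu_k^q\,z_k^T,\qquad z_k^T\tilde Lz_k=\frac{1-\mu_k}5 .$$
In particular, Φ preserves $\mathbf1^\perp$, and $I-\Phi$ maps into $\mathbf1^\perp$. For $y\perp\mathbf1$,
$$\|y\|_{\tilde L^+}^2=\sum_{k\ge2}\frac{5\,(z_k^Ty)^2}{1-\mu_k}.$$

A nonzero $x$ in the span of $\{z_k:\mu_k>1/2\}$ satisfies $x^TDx>5x^T\tilde Lx\ge4x^TLx$. By Lemma 6.1, this span has dimension at most $2N/\Delta$. Hence
$$\sum_e\sigma_e=\sum_{k\ge2}\frac{5\mu_k^{2q}\,z_k^TLz_k}{1-\mu_k}\le\frac{10}9\sum_k\mu_k^{2q}\le\frac{4N}\Delta .\tag{1}$$

Next, $(1-\mu^q)^2\le q(1-\mu)$ on $[0,1]$, and $H\succeq D$. So every $y$ supported on $\{u:D_u>0\}$ satisfies
$$\|(I-\Phi)y\|_{\tilde L^+}^2\le5q\,y^TH^{-1}y\le5q\sum_{u:\,D_u>0}\frac{y_u^2}{D_u}.\tag{2}$$

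Write $\tilde L=\tilde A^T\tilde A$, where $\tilde A$ is the weighted incidence matrix of the sparsifier. Then $\sigma_e=\|\tilde A\tilde L^+\Phi a_e\|^2$. As in [SS11], precompute $\Pi\tilde A\tilde L^+\Phi$ for a Johnson–Lindenstrauss matrix Π with $O(\log N)$ rows. By Fact A.6 this takes time $\tilde O(N)$, and so does each application of Φ.

All nonzero eigenvalues of $H$ and $\tilde L$ are within polynomial factors of each other. Solver errors can therefore be made smaller than any inverse polynomial. We obtain estimates $\sigma_e\le\tilde\sigma_e\le3\sigma_e+N^{-2}$, each available in time $\tilde O(1)$.

*Two estimators.* Let $0<\eta\le1$. Sample the edges of $E'$ with probabilities $p_e=\min\{1,\tilde\sigma_e/\eta^2\}$. Let $h_1$ be the sum of $f_ea_e/p_e$ over the sample. By independence and (1),
$$\mathbb E\|\Phi(h_1-h)\|_{\tilde L^+}^2\le\eta^2\|f\|_2^2,\qquad\|p\|_2^2\le\|p\|_1=O\Big(\frac N{\Delta\eta^2}\Big).\tag{3}$$

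Below, we also compute a vector $h_2$ such that, for every $u$,
$$(h_2-h)_u^2\le O(\log N)\,\eta^2D_u\sum_{e\ni u}f_e^2 .\tag{4}$$

Our estimate is $\Phi h_1+(I-\Phi)h_2$. Its error equals $\Phi(h_1-h)+(I-\Phi)(h_2-h)$. The first term is controlled by (3). By (2) and (4), the second has norm $O(\log N)\,\eta\|f\|_2$.

We will use $O(\log N)$ sets $E'$. By Markov's inequality, the choice $\eta=\varepsilon\sqrt\delta/\operatorname{polylog}N$ gives the required accuracy and success probability. It remains to obtain (4) and to count the cost.

*Sorted lists.* For $\Delta=1,2,4,\dots$, take $E'=\{e:\Delta\le r(e)<2\Delta\}$. Each such edge is among the first $2\Delta$ entries of its owner's list. By Proposition 3.1 and (3), computing $h_1$ costs
$$\tilde O\big(\sqrt{N\Delta}\,(1+\|p\|_2)\big)=\tilde O(N/\eta).$$

For $h_2$, split the list of $u$ into the ranges of positions $[2^i,2^{i+1})$. Suppose that $e\in E'$ lies in range $i$. Each of the first $2^i$ entries contributes at least $w_e$ to $D_u$, so $2^iw_e\le D_u$.

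Pick a uniform position in the range. Let $Y$ be $2^i$ times the contribution $\pm\sqrt{w_e}f_e$ of that position to $h_u$, or zero if the position holds no edge of $E'$. Then $\mathbb EY$ is the contribution of the range, and
$$\mathbb EY^2\le D_u\sum_{e\text{ in the range}}f_e^2 .$$
Use Fact A.5 with $t=1/\eta$ on each range. Cauchy–Schwarz over the ranges gives (4). The total cost is $\tilde O(N/\eta)$.

*Arbitrary lists.* Take $\Delta=\lceil1/\varepsilon\rceil$. Find the Δ heaviest edges at every vertex, at total cost $\tilde O(\sum_u\sqrt{\Delta\deg u})=\tilde O(\sqrt{mN\Delta})$. This reveals every $\theta_u$ and every edge of rank below Δ. Sum those edges exactly, and let $E'$ consist of the others.

Computing $h_1$ costs $\tilde O(\sqrt{mN/\Delta}/\eta)$. For $h_2$, define $Y$ as above using the whole list of $u$. Since $w_e\le\theta_u\le D_u/\Delta$ on $E'$,
$$\mathbb EY^2\le\frac{\deg u}\Delta\,D_u\sum_{e\ni u}f_e^2 .$$
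Fact A.5 with $t=\sqrt{\deg(u)/\Delta}/\eta$ gives (4). The total is again $\tilde O(\sqrt{mN/\Delta}/\eta)$, which yields the stated time.

*Computing $D$.* The filter needs only a diagonal matrix $\hat D$ with $D/4\preceq\hat D\preceq D$. Using $\hat D$ in the definitions of $H$ and Φ preserves (1) and loses a factor 4 in (2).

For sorted lists, the capped weights are non-increasing. Their values at positions $1,2,4,\dots$ determine $D_u$ within a factor 2. For arbitrary lists, $\deg u$ times a uniformly chosen capped weight has mean $D_u$ and second moment at most $D_u^2\deg(u)/\Delta$. Fact A.5 then gives $\hat D_u$ at cost $\tilde O(\sqrt{\deg(u)/\Delta})$. Both costs are within the bounds above. □

### B.10 Proof of Theorem 6.5

If $\varepsilon<4/N$, both time bounds allow us to read the whole graph and use Fact A.6. Otherwise, start from $x_0=0$ and iterate
$$x_{t+1}=x_t-\tilde L^+(g_t-b),$$
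where $\tilde L$ is as in B.9. The vector $g_t$ is given by Proposition 6.4 with accuracy $\varepsilon/4$ and $f_e=a_e^Tx_t$. For this choice, $\sum_ef_ea_e=Lx_t$ and $\|f\|_2=\|x_t\|_L$.

On $\mathbf1^\perp$, the eigenvalues of $L^{1/2}\tilde L^+L^{1/2}$ lie in $[\frac{10}{11},\frac{10}9]$. Therefore
$$\|x_{t+1}-x^*\|_L\le\tfrac19\|x_t-x^*\|_L+\tfrac{10}9\cdot\tfrac\varepsilon4\|x_t\|_L\le\tfrac7{18}\|x_t-x^*\|_L+\tfrac{5\varepsilon}{18}\|x^*\|_L .$$

After $t=\lceil\log_2(2/\varepsilon)\rceil$ steps, the relative error is at most $\varepsilon/2+5\varepsilon/11<\varepsilon$. The slack absorbs the solver errors. Taking $\delta=1/(4t)$ in each step gives the success probability. □

### B.11 Proof of Proposition 6.6

Let $k$ be the largest odd integer at most $1/(400\varepsilon)$, and let $M=\lfloor N/200\rfloor$. We may assume that $N$ is large. Take $Z\in\{\pm1\}^{M\times k}$ with all row sums equal to $\pm1$, and put $\mu=Z\mathbf1/k$.

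The graph has three kinds of vertices:

- *probes* $(u,s)$, for $u\in[M]$ and $s=\pm1$;
- *terminals* $(j,s)$, for $j\in[k]$ and $s=\pm1$;
- $100M$ *neutral* vertices, each adjacent to all terminals.

Probe $(u,s)$ is adjacent to terminal $(j,sZ_{uj})$ for every $j$. The graph is simple and connected, and has at most $N$ vertices. Its degrees are fixed, and each list entry depends on at most one entry of $Z$. Let $b$ equal $101Ms$ on terminal $(j,s)$, and zero elsewhere.

Flipping $s$ is an automorphism that negates $b$. So $x^*$ takes the values $sx_u$ on probes, $sy_j$ on terminals and 0 on neutral vertices, where
$$x=\frac{Zy}k,\qquad y=\mathbf1+\frac{Z^Tx}{101M}.$$
Since $\|ZZ^T\|\le Mk$, we get $\|x-\mu\|\le\|x\|/101$, and hence $\|x-\mu\|\le\|\mu\|/100$. Also,
$$\|x^*\|_L^2=b^Tx^*=202Mk+2k\mu^Tx\le206Mk .$$

Let $\tilde x$ be a valid output. Write the odd part of $\tilde x-x^*$ under the flip as $s\xi_u$ on probes and $s\zeta_j$ on terminals. Odd and even parts are $L$-orthogonal, so
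$$206\,\varepsilon^2Mk\ \ge\ 2\sum_{u,j}(\xi_u-Z_{uj}\zeta_j)^2+200M\|\zeta\|^2\ \ge\ k\|\xi\|^2 .$$

The vector $x+\xi$ can be read from $\tilde x$. Using $\|\mu\|^2=M/k^2$,
$$\|x+\xi-\mu\|\le\big(0.01+\varepsilon k\sqrt{206}\big)\|\mu\|\le0.05\|\mu\| .$$
Thus the signs of $x+\xi$ give all but at most $M/400$ of the row sums of $Z$.

There are at most $1.02^M$ possible sets of errors. Guessing one uniformly recovers all $M$ row sums with probability at least $\frac23\cdot1.02^{-M}\ge0.9^M$. By Facts A.8 and A.9, this needs $\Omega(Mk)=\Omega(N/\varepsilon)$ queries. □
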